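# Nearly Minimax-Optimal Fatigue-Aware Bandits with an Unknown Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a recommender system tire both of irrelevant content and of repetitive content. The fatigue-aware Dependent Click Model (DCM) of Cao, Sun, Shen and Ettl (2020) describes the two effects. A user keeps browsing with probability $g$ after a click and $q\le g$ after a skip, and an item's attractiveness is discounted according to the number of similar items before it. When the discount must be learned, the existing regret bound over $T$ users grows as $T^{2/3}$. We determine the minimax regret up to logarithmic factors. With $N$ items and lists of length at most $L$, it is
$$H_g\min\Big\{T,\sqrt{NT/H_q}\Big\},\qquad\text{where } H_x=1+x+\dots+x^{L-1}.$$
The upper bound is attained by a polynomial-time algorithm that knows neither the discount nor $g$ and $q$. The lower bound holds even when all three are known. As a special case, we obtain the optimal rate $\tilde O(\sqrt{LNT})$ for the position-based model with unknown, nonincreasing position bias.

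## 1 Introduction

A platform that fills a feed must decide what to show and in which order. A poor recommendation may end the session, and a run of similar recommendations makes each one less appealing. Cao et al. (2020) formalized the resulting learning task as the *fatigue-aware DCM bandit*. In their model, the click probability of an examined item is its intrinsic relevance times a discount factor $f$, which depends on how many items of the same type came earlier.

For known $f$, Cao et al. give the regret bound $O(H_g^{3/2}\sqrt{NT\log T})$. For unknown $f$, their algorithm separates the two factors by forcing items to the top of the list. The bound then becomes $O(H_g^2\sqrt{N\log T}\,T^{2/3})$, and its proof also involves the inverse square of the smallest relevance. They give no lower bound. This leaves open both the optimal rate and the price of not knowing $f$.

We make three contributions. First, we give an algorithm for unknown $f$ with regret
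$$O\big(H_g\sqrt{NT/H_q}\,\log^4(2NT)\big).$$
The implied constant is absolute, there is no additive burn-in term, and relevances and discounts may be arbitrarily small. Second, we prove a lower bound for known $f$ that matches this up to the logarithmic factor, for all $N,L,g,q$ and $T$. In the worst case, then, not knowing $f$ costs at most a polylogarithmic factor. Third, we close a gap of $\sqrt L$ for the position-based model (PBM).

The table omits logarithmic factors, which are larger in our bound than in the earlier ones.

| Problem | Earlier upper bound | This paper (tight) |
|---|---|---|
| Fatigue-aware DCM, $f$ unknown | $H_g^2\sqrt N\,T^{2/3}$ | $H_g\sqrt{NT/H_q}$ |
| Fatigue-aware DCM, $f$ known | $H_g^{3/2}\sqrt{NT}$ | $H_g\sqrt{NT/H_q}$ |
| PBM, position bias unknown | $L\sqrt{NT}$ | $\sqrt{LNT}$ |

Section 2 discusses earlier work, and Section 3 states the model and solves the offline problem. Section 4 gives the lower bound, and Section 5 gives the algorithm and its analysis. Longer proofs are outlined in the text and written out in the Supplementary Material.

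## 2 Related Literature

Bandit algorithms for the cascade model were developed by Kveton et al. (2015a), and for the DCM by Katariya et al. (2016). Vial et al. (2022) showed that variance-aware confidence bounds give the minimax rate for cascading bandits. Wang and Chen (2017) and Liu et al. (2022) weight estimation errors by triggering probabilities and variances in general combinatorial bandits. We use both ideas. In those works each observed item returns a sample with a fixed mean, whereas here the mean carries an unknown factor that depends on the list.

The PBM has the same product structure as our problem. Lagrée et al. (2016) treat known position bias. Komiyama et al. (2017) and Gauthier et al. (2022) give gap-dependent guarantees when it is unknown. The work closest to ours is TopRank (Lattimore et al. 2018), which builds on Zoghi et al. (2017). Its regret is $\tilde O(\sqrt{L^3NT})$ on a class of click models containing the PBM, and the same paper proves an $\Omega(\sqrt{LNT})$ lower bound. From TopRank we take the idea of learning an order through pairwise tests between symmetrically placed items.

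The best gap-free rate we know for the PBM with unknown bias is $\tilde O(L\sqrt{NT})$. It follows from Li et al. (2019) with orthonormal features, or from treating each item–position pair as an arm of a semi-bandit (Kveton et al. 2015b). A similar $\sqrt L$ gap between known and unknown position effects appears in the multinomial logit bounds of Chen et al. (2026). That choice model is outside our scope.

Fatigue has also been studied in single-click models (Cao and Sun 2019; Wang and Tulabandhula 2019) and at the level of genres (Warlop et al. 2018). We know of no earlier improvement of the bounds of Cao et al. (2020).

Two further ingredients have precedents. Exponential perturbations are used for stability by Kalai and Vempala (2005), and are combined with graph distances by Miller et al. (2013). Enlarging an upper confidence bound (UCB) by the error of a subordinate learner is used in corralling (Arora et al. 2021). The main new steps are Lemmas 5.4 and 5.5, which give an observable bound on the error at every position and control the sum of these bounds.

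## 3 Problem Formulation

### 3.1 Setting

There are $N\ge2$ items. Item $j$ has a known type $C(j)\in[K]$ and an unknown relevance $u_j\in[0,1]$. Type $k$ contains $N_k$ items and has a nonincreasing discount factor $f_k:\{0,1,\dots\}\to[0,1]$ with $f_k(0)=1$. Cao et al. use one function $f$ for all types, which is a special case. We write $f$ for $f_k$ when the type is clear.

A list $\mathbf S$ consists of at most $L$ distinct items, where $1\le L\le N$. The unrestricted problem is $L=N$. The *depth* $h_j(\mathbf S)$ of item $j$ is the number of earlier items of its type, and its *attractiveness* is $f_{C(j)}(h_j(\mathbf S))u_j$.

A user starts at the top of the list. She clicks an examined item with probability equal to its attractiveness, and otherwise skips it. She moves on with probability $g$ after a click and $q$ after a skip, where $0\le q\le g\le 1$. As in Cao et al., the platform sees which items were examined and which were clicked.

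For a vector $\mathbf z=(z_1,\dots,z_m)$ of attractiveness values, put
$$c(z)=q+(g-q)z,\qquad P_l(\mathbf z)=\prod_{i<l}c(z_i),\qquad V(\mathbf z)=\sum_{l=1}^mP_l(\mathbf z)z_l .$$
Position $l$ is examined with probability $P_l(\mathbf z)$. The expected number of clicks is $R(\mathbf S)=V(\mathbf z)\le H_g$. With $R^*=\max_{\mathbf S}R(\mathbf S)$, a policy $\pi$ that offers $\mathbf S^t$ to user $t$ has
$$\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(\mathbf S^t)\big).$$

### 3.2 Platform's optimization problem

The sensitivity of the reward to a single position is at most $\kappa=1+(g-q)H_g$.

**Lemma 3.1.** *For $\mathbf z,\mathbf z'\in[0,1]^m$ with $m\le L$,*
$$V(\mathbf z')-V(\mathbf z)=\sum_{l=1}^mP_l(\mathbf z)(z_l'-z_l)\big(1+(g-q)V(z'_{l+1},\dots,z'_m)\big).\tag{1}$$
*Hence $V$ is nondecreasing in each coordinate, and $V(\mathbf z')-V(\mathbf z)\le\kappa\sum_lP_l(\mathbf z)(z'_l-z_l)_+$. Moreover, $H_g/H_q\le\kappa\le2H_g/H_q$.*

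**Proof.** Identity (1) follows by induction from $V(\mathbf z)=z_1+c(z_1)V(z_2,\dots,z_m)$. Since $(1-q)H_q\le1$, we have $\kappa H_q\le H_q+H_g\le2H_g$. In the other direction,
$$H_g-H_q=(g-q)\sum_{a+b\le L-2}g^aq^b\le(g-q)H_gH_q,$$
so $H_g\le\kappa H_q$. ∎

A *slot* is a pair $s=(k,r)$ with $0\le r<N_k$. It stands for the place of the type-$k$ item of depth $r$. There are exactly $N$ slots. Let $u_{k,0}\ge u_{k,1}\ge\cdots$ be the relevances in type $k$, and define the *value* of a slot as $\lambda_{k,r}=f_k(r)u_{k,r}$. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$ be the sorted values.

The next result is Theorem 3.1 of Cao et al. when $L=N$ and the discount is common to all types. We include a proof for our setting.

**Theorem 3.2.** $R^*=V(\lambda_{(1)},\dots,\lambda_{(L)})$.

**Proof.** Sort the slots by value, breaking ties in favor of smaller depth, and put the item of relevance $u_{k,r}$ in slot $(k,r)$. The first $L$ slots form a list with the stated reward.

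Now take any list. We may assume that it has length $L$, since appending items cannot lower the reward. If $g>q$, then
$$(g-q)V=\sum_{l=1}^L(P_{l+1}-qP_l)=P_{L+1}+(1-q)\sum_{l=2}^LP_l-q .$$
It therefore suffices to show that $P_{l+1}\le\prod_{i\le l}c(\lambda_{(i)})$ for each $l$. The identity
$$c(av)c(a'v')-c(av')c(a'v)=q(g-q)(a-a')(v-v')$$
shows that sorting the first $l$ items by decreasing relevance within each type does not decrease $P_{l+1}$. After sorting, the item in slot $s$ has attractiveness at most $\lambda_s$, which gives the claim. The case $g=q$ follows by continuity. ∎

## 4 Learning with Known Discount Factor $f$

We first bound what any policy can achieve when only the relevances are unknown.

**Theorem 4.1.** *Let $N\ge2$, $1\le L\le N$, $0\le q\le g\le1$ and $T\ge1$, and let all items have the same type. There is a discount factor $f$ such that, for every policy $\pi$ that knows $f,g,q$, some $\mathbf u\in[0,1]^N$ gives*
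$$\mathrm{Regret}_\pi(T)\ge2^{-16}H_g\min\Big\{T,\sqrt{NT/H_q}\Big\}.$$

**Proof outline.** We hide about $H_g/4$ slightly better items among the $N$ items. All skip probabilities are of order $H_q/H_g$, so sessions are long and a typical misplaced item costs order $\kappa$ times its gap. A change of measure in the style of Auer et al. (2002) shows that a constant fraction of the positions is filled wrongly. □

## 5 Learning with Unknown Discount Factor $f$

Two direct approaches lose polynomial factors. Estimating each relevance at depth zero requires costly forced exploration. Estimating each item–depth pair separately creates up to $NL$ parameters.

We estimate neither $f$ nor $\mathbf u$. Within a type, we learn the order of the items by pairwise tests. Across types, we learn the $N$ slot values directly. The data from a slot are biased, because the slot often holds the wrong item. The main task is to bound this bias by an observable quantity whose total is small.

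### 5.1 Algorithm FA-DCM-PM

The suffix PM stands for "perturb and merge". Set
$$\ell=\lceil4\log(2NT)\rceil,\qquad\beta=34(\ell+3)\sqrt\ell .$$
A counter with argument $t$ refers to users $1,\dots,t-1$.

**Comparison graph.** For each type we keep a directed graph $G_t$ on its items. An arc $b\to a$ means that $b$ has not been found worse than $a$. Initially all arcs are present. Arcs are only ever deleted, and each pair always keeps at least one of its two arcs. Let $\delta_t(j,i)$ be the length of a shortest directed path from $j$ to $i$, or $\infty$ if there is none. Algorithm 1 turns the graph into integer *levels* $\phi_t(j)$.

> **Algorithm 1: Levels for one type**
>
> Let $A$ be the set of items of the type, and let $o=0$. While $A\neq\emptyset$:
>
> 1. Choose a root $p\in A$ of maximum out-degree in the induced graph $G_t[A]$.
> 2. Let the batch $B$ consist of $p$ and all items with a directed path to $p$ in $G_t[A]$.
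> 3. For $j\in B$, set $\phi_t(j)$ to $o$ plus the distance from $j$ to $p$ in $G_t[A]$.
> 4. Replace $A$ by $A\setminus B$, and $o$ by $\max_{j\in B}\phi_t(j)+\ell+1$.

**Perturbation.** In round $t$, item $j$ receives the score $x_j=\phi_t(j)-\xi_j$. The $\xi_j$ are fresh independent exponential variables of mean one. The items of type $k$ fill the slots $(k,0),(k,1),\dots$ in order of increasing score. Write $h_t(j)$ for the depth assigned to $j$.

**Duels.** Two items $a,b$ of one type *duel* in round $t$ if
$$\max(x_a,x_b)\le\min(\phi_t(a),\phi_t(b))$$
and the user examines the one with the smaller score. That item is the *leader*, and its depth is the depth of the duel. Let $D_{ab}^r(t)$ count the duels of $a$ and $b$, of depth at most $r$, in which $a$ was the leader and was skipped. The test for deleting $b\to a$ is
$$\sqrt{D_{ba}^r}-\sqrt{D_{ab}^r}>2\sqrt\ell\quad\text{for some }r<N.\tag{2}$$

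**Slot indices.** Let $n_j^r(t)$ count the users who examined $j$ at depth at most $r$. An examination of $j$ in round $t$ is assigned the *width*
$$w_{t,j}=\beta\Big/\sqrt{1+n_j^{h_t(j)}(t)} .$$
For a slot $s$, let $T_s(t)$ count its examinations and $Z_s(t)$ its skips. Let $W_s(t)$ be the sum of the squared widths of these examinations. Define
$$U_s(t)=1-\frac{\big(\sqrt{Z_s(t)}-\sqrt\ell-\sqrt{W_s(t)}\big)_+^2}{T_s(t)},\qquad\tilde U_{k,r}(t)=\min_{r'\le r}U_{k,r'}(t),\tag{3}$$
with $U_s(t)=1$ if $T_s(t)=0$. These indices lie in $[0,1]$.

> **Algorithm 2: FA-DCM-PM**
>
> Start with complete graphs and zero counters. For $t=1,\dots,T$:
>
> 1. Sort the slots by decreasing $\tilde U_s(t)$, breaking ties by smaller depth and then by type.
> 2. Compute the levels, draw the scores, and fill the slots.
> 3. Offer the items in the first $L$ slots, observe the feedback, and update the counters.
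> 4. For each pair that still has both arcs, delete an arc that satisfies (2), if there is one. If both do, delete only one.

The slots of each type appear in order of increasing depth. So an offered item in slot $(k,r)$ does have depth $r$ in the list. A direct implementation takes $O(N^3)$ operations per user.

### 5.2 Regret analysis for Algorithm FA-DCM-PM

Let $\mathbb P_t$ and $\mathbb E_t$ denote probability and expectation given the history before round $t$. This history fixes the graphs, the levels and the order of the slots.

Each counter has a compensator. Let $\bar n_j^r(t)$ be the sum over $\tau<t$ of the $\mathbb P_\tau$-probability that $n_j^r$ increases in round $\tau$. Define $\bar D_{ab}^r(t)$ in the same way. Let $Y_s(t)$ be the sum, over the past examinations of slot $s$, of the skip probability of the item then in $s$.

Let $\mathcal E$ be the event that all perturbations $\xi_j$ in all rounds are smaller than $\ell$, and that
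$$\big|\sqrt{X(t)}-\sqrt{\bar X(t)}\big|\le\sqrt\ell\qquad\text{for all }t\le T+1\tag{4}$$
for every pair $(X,\bar X)$ of the form $(n_j^r,\bar n_j^r)$, $(D_{ab}^r,\bar D_{ab}^r)$ or $(Z_s,Y_s)$, with $r<N$.

**Lemma 5.1.** $\mathbb P(\mathcal E^c)\le1/(NT)$.

This is a standard exponential supermartingale bound, proved in the Supplementary Material. The next lemma says that differences of levels behave like graph distances.

**Lemma 5.2.** *Let $i,j$ have the same type.*

*(a) If $j\to i$ is an arc of $G_t$, then $\phi_t(j)\le\phi_t(i)+1$. Consequently, $\phi_t(j)-\phi_t(i)\le\delta_t(j,i)$ for all $i,j$.*

*(b) If $d\in\{0,\dots,\ell\}$ and $\phi_t(i)\ge\phi_t(j)-d$, then $\delta_t(j,i)\le d+3$.*

**Proof.** Drop the index $t$. For (a), either $j$ is in an earlier batch than $i$ and has a smaller level, or the arc puts $j$ in the batch of $i$, at most one step farther from the root.

For (b), if $\phi(i)\ge\phi(j)+2$, then (a) excludes $i\to j$, so $j\to i$ is an arc. Otherwise $-1\le\phi(j)-\phi(i)\le\ell$, so the two items share a batch. Let $p$ be its root.

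Suppose that $\phi(i)\ge\phi(p)+2$. A shortest path from $j$ to $p$ in $G[A]$ reaches an item $v$ of level $\phi(i)-2$ within $d+2$ steps. By (a), $i\to v$ is not an arc, so $v\to i$ is.

Suppose instead that $\phi(i)\le\phi(p)+1$. Then $j$ reaches $p$ within $d+1$ steps, and $p$ reaches $i$ within two steps by the argument of Landau (1953). Indeed, if it did not, then $i$ would have arcs to $p$ and to every out-neighbor of $p$ in $G[A]$, contradicting the choice of $p$. ∎

For a pair $a,b$, let $\pi_t^{ab}(h)$ be the $\mathbb P_t$-probability that they duel at depth $h$. The next lemma shows that duels are fair and frequent.

**Lemma 5.3.** *Let $a\ne b$ and $j$ have the same type, where $j\in\{a,b\}$ is allowed.*

*(a) $\bar D_{ab}^r(t)=\frac12\sum_{\tau<t}\sum_{h\le r}\pi_\tau^{ab}(h)\,(1-f(h)u_a)$.*

*(b) If $|\phi_t(a)-\phi_t(b)|\le1$ and $\phi_t(a)\le\phi_t(j)+1$, then for every $r$,*
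$$\sum_{h\le r}\pi_t^{ab}(h)\ge\tfrac1{32}\,\mathbb P_t(j\text{ is examined at depth at most }r).$$

**Proof outline.** By memorylessness, the two scores are exchangeable once both lie below the smaller level. This gives (a). For (b), an event of constant probability moves $a$ and $b$ far enough forward that their leader is placed at least as well as $j$ would be. □

We can now bound the error in a slot using only the counter of the item that occupies it.

**Lemma 5.4.** *On $\mathcal E$, if item $j$ fills slot $(k,r)$ in round $t$, then*
$$\sqrt{1-f_k(r)u_j}\le\sqrt{1-\lambda_{k,r}}+w_{t,j}.$$

**Proof outline.** One of the $r+1$ best items of the type is placed no earlier than $j$. By Lemma 5.2, a path of at most $\ell+3$ arcs leads from $j$ to that item. Each arc that contributes to the gap joins two items that have never been separated by the test. By Lemma 5.3, their expected number of duels is at least a constant times that of the examinations of $j$. Their gap is therefore small. □

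The squared widths do not form an ordinary harmonic sum. An item that moves forward one depth at a time could meet a fresh counter at every depth, which would lose a factor of $L$. The perturbation rules this out.

**Lemma 5.5.** *For every item $j$,*
$$\mathbb E\sum_{t=1}^T\frac{\mathbf 1\{j\text{ is examined in round }t\}}{1+n_j^{h_t(j)}(t)}\le3e^7\ell^3 .$$

**Proof outline.** The set of items far from $j$ in $G_t$ only grows with $t$. From it we build $O(\ell^2)$ nondecreasing sequences of depth thresholds. Each examination is charged to a threshold no larger than its depth, which $j$ would have reached with a perturbation larger by a constant. Along each sequence of thresholds, the sum is harmonic. □

**Theorem 5.6.** *There is an absolute constant $C_0$ such that, for every instance of Section 3.1 and every $T\ge1$, Algorithm FA-DCM-PM satisfies*
$$\mathrm{Regret}_\pi(T)\le C_0\,H_g\sqrt{\frac{NT}{H_q}}\;\log^4(2NT).$$

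**Proof outline.** Lemma 5.4 makes the indices (3) optimistic. By Lemma 3.1 and Theorem 3.2, the regret is then at most $\kappa$ times the total overestimate at examined slots. This total is $O(\ell\sqrt Y(\sqrt{\ell N}+\sqrt W))$, where $Y$ and $W$ are the final sums of $Y_s$ and $W_s$ over all slots. A user skips at most $H_q$ items on average, so $\mathbb EY\le H_qT$. Lemma 5.5 gives $\mathbb EW=O(N\ell^6)$. □

No policy has regret above $H_gT$. Theorems 4.1 and 5.6 therefore give the following.

**Corollary 5.7.** *Fix $N,L,g,q,T$, and take the worst case over type assignments, discount factors and relevances. Whether or not the discount factors are known, the minimax regret equals $H_g\min\{T,\sqrt{NT/H_q}\}$ up to a factor $O(\log^4(2NT))$.*

Cao et al. single out two special cases with known $f$. They obtain $\tilde O(N^2\sqrt T)$ for $g=q=1$, and $\tilde O(L^{3/2}\sqrt{NT})$ for lists of length at most $L$. Both improve, even with $f$ unknown.

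**Corollary 5.8.** *The regret of FA-DCM-PM is $\tilde O(N\sqrt T)$ when $g=q=1$, and $\tilde O(L\sqrt{NT})$ for all $q\le g$.*

**Corollary 5.9.** *Consider the PBM in which item $j$ at position $l\le L$ is clicked independently with probability $\chi_l\alpha_j$. Suppose that $\boldsymbol\alpha\in[0,1]^N$ and $1\ge\chi_1\ge\dots\ge\chi_L\ge0$ are unknown, and that only clicks are observed. Then FA-DCM-PM has regret at most $C_0\sqrt{LNT}\log^4(2NT)$.*

**Proof.** We may assume $\chi_1>0$. Take one type, $g=q=1$, $u_j=\chi_1\alpha_j$ and $f(r)=\chi_{r+1}/\chi_1$ for $r<L$, with $f(r)=0$ afterwards. All $L$ positions are then examined in the sense of Section 3.1, so the clicks are the entire feedback. Finally, $H_g=H_q=L$. ∎

## 6 Conclusion

We determined the minimax regret of the fatigue-aware DCM bandit up to logarithmic factors, and showed that it is the same for known and unknown discount factors. The algorithm learns an order within each type and a value for each slot, without estimating the discount itself.

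Several questions remain. We have not optimized the constants or run experiments, and the widths would need tuning in practice. We do not know how much of the factor $\log^4(2NT)$ is necessary. The analysis uses $q\le g$, so it does not cover the classical DCM, in which a click makes the user more likely to leave. It would also be interesting to apply perturbed levels to multinomial logit models with unknown position effects.

## Supplementary Material

We use throughout that $1+\log T\le\ell$, $1+\log_2N\le\ell$ and $e^{-\ell}\le(2NT)^{-4}$.

### Proof of Theorem 4.1

**The instances.** Put
$$m=\lceil H_g/4\rceil,\qquad f(r)=\mathbf 1\{r<m\},\qquad y=\frac{H_q}{2H_g}\le\frac12,\qquad\epsilon=\min\Big\{\frac y2,\ \frac18\sqrt{\frac{yN}{H_gT}}\Big\}.$$
Since $1\le H_g\le L\le N$ and $N\ge2$, we have $m\le H_g$ and $3m\le3\lceil N/4\rceil\le N+1$. Hence $N'=N-m+1\ge\max\{2m,N/2\}$.

For $A\subseteq[N]$, instance $A$ gives relevance $1-y+\epsilon$ to the items of $A$ and $1-y$ to the others. Write $\mathbb P_A$ and $\mathbb E_A$ for its law and expectation.

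Only the first $m$ positions can be clicked. We may assume that the policy always offers at least $m$ items. Padding a shorter list does not lower its reward, and the feedback for the shorter list can be recovered from that for the padded one.

**Cost of a wrong list.** Let $|A|=m$. We have
$$1-c(1-y)=(1-g)+(g-q)y\le\frac1{H_g}+\frac{(1-q)H_q}{2H_g}\le\frac3{2H_g}.$$
Since $m-1\le H_g/4$, Bernoulli's inequality shows that each of the first $m$ positions is examined with probability at least $1/2$. Each of them also has attractiveness at least $1/2$.

Apply (1) with $\mathbf z'$ consisting of $m$ copies of $1-y+\epsilon$, so that $V(z'_{l+1},\dots,z'_m)\ge(m-l)/4$. Suppose that $b$ of the first $m$ items of $\mathbf S$ lie outside $A$. The sum of $m-l$ over their positions $l$ is at least $b(b-1)/2$, so
$$R^*-R(\mathbf S)\ge\frac\epsilon2\Big(b+\frac{(g-q)b(b-1)}8\Big)\ge\frac\epsilon{16}\big(b+(g-q)b^2\big).\tag{5}$$

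**Number of wrong items.** Let $\nu_j\le T$ count the rounds in which $j$ is among the first $m$ items. Fix a set $B$ of size $m-1$ and an item $j\notin B$. Instances $B$ and $B\cup\{j\}$ differ only in the click law of $j$ when it is examined in one of these positions. The Kullback–Leibler divergence between the two click laws is at most
$$\frac{\epsilon^2}{(y-\epsilon)(1-y+\epsilon)}\le\frac{4\epsilon^2}y.$$
By the chain rule, $\mathrm{KL}(\mathbb P_B\,\|\,\mathbb P_{B\cup\{j\}})\le(4\epsilon^2/y)\,\mathbb E_B\nu_j$. Pinsker's inequality then gives
$$\mathbb E_{B\cup\{j\}}\nu_j\le\mathbb E_B\nu_j+T\sqrt{2\epsilon^2\,\mathbb E_B\nu_j/y}.$$
Average over the $N'$ items $j\notin B$, using $\sum_j\nu_j=mT$ and concavity:
$$\frac1{N'}\sum_{j\notin B}\mathbb E_{B\cup\{j\}}\nu_j\le\frac{mT}{N'}+T\sqrt{\frac{2\epsilon^2mT}{yN'}}\le\frac T2+\frac T4 .$$

If $B$ is uniform and $j$ is uniform outside $B$, then $A=B\cup\{j\}$ is a uniform $m$-set and $j$ is uniform in $A$. So the average of $\mathbb E_A\sum_{j\in A}\nu_j$ over $A$ is at most $3mT/4$. The mean of $b$, taken over $A$, the rounds and all other randomness, is therefore at least $m/4\ge H_g/16$.

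The right side of (5) is convex and increasing in $b$. By Jensen's inequality and Lemma 3.1, the regret averaged over $A$ is at least
$$2^{-12}\,T\epsilon H_g\kappa\ \ge\ 2^{-12}\,\frac{T\epsilon H_g^2}{H_q}\ =\ 2^{-12}H_g\min\Big\{\frac T4,\ \frac1{8\sqrt2}\sqrt{\frac{NT}{H_q}}\Big\}.$$
Some $A$ attains at least this average. ∎

### Proof of Lemma 5.1

Let $X(t)$ be a sum of $t-1$ indicators adapted to some filtration, and let $\bar X(t)$ be the sum of their conditional means. For $\theta\ge0$, with the convention $0^0=1$, put
$$\Lambda_t=\theta^{X(t)}e^{(1-\theta)\bar X(t)}.$$
This is a nonnegative supermartingale starting at $1$, because $1+(\theta-1)p\le e^{(\theta-1)p}$.

Fix an integer $v\in[0,T]$ and a number $a>0$ with $|\sqrt a-\sqrt v|=\sqrt\ell$. Take $\theta=\sqrt{v/a}$. Suppose that at some time $X(t)=v$ and $a$ lies between $v$ and $\bar X(t)$. Then $(1-\theta)\bar X(t)\ge(1-\theta)a$. For $v>0$ this gives
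$$\log\Lambda_t\ge v(1-1/\theta)+(1-\theta)a=(\sqrt v-\sqrt a)^2=\ell .$$
For $v=0$ we have $\log\Lambda_t=\bar X(t)\ge\ell$ directly. By Ville's maximal inequality, such a time exists with probability at most $e^{-\ell}$. Every violation of (4) is of this form for one of at most $2(T+1)$ pairs $(v,a)$. So (4) fails with probability at most $4Te^{-\ell}$.

For $n_j^r$ and $D_{ab}^r$, apply this with the history before each round. For $Z_s$, condition also on the list of the current round and on whether the user reaches $s$; the compensator is then $Y_s$. There are at most $3N^3$ counters and $NT$ perturbations. Hence
$$\mathbb P(\mathcal E^c)\le13N^3Te^{-\ell}\le\frac1{NT}.\qquad∎$$

### Proof of Lemma 5.3

Fix the round, the history and the type $k$, and drop the index $t$.

**A monotonicity property.** Condition on the scores of type $k$, and suppose that its first $h$ slots hold the sequence $\sigma=(i_0,\dots,i_{h-1})$. Then slot $(k,h)$ is examined with probability
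$$\eta(\sigma)=\omega_h\prod_{v<h}c\big(f(v)u_{i_v}\big).$$
Here $\omega_h=0$ if the slot is not offered. Otherwise $\omega_h$ is the expected product of the continuation probabilities at the earlier slots of other types. The order of the slots is fixed by the history, and the scores of different types are independent. So $\omega_h$ does not depend on the scores of type $k$, and it is nonincreasing in $h$.

Deleting an item from $\sigma$ removes a factor that is at most $1$, moves the later items to smaller depths, and replaces $\omega_h$ by $\omega_{h-1}$. Since $f$ is nonincreasing and $c$ is nondecreasing,
$$\text{deleting items from }\sigma\text{ never decreases }\eta(\sigma).\tag{6}$$

**Part (a).** Let $\mu=\min(\phi(a),\phi(b))$, and condition on $\max(x_a,x_b)\le\mu$. By memorylessness, $x_a$ and $x_b$ are now independent copies of $\mu-\xi$, where $\xi$ is a standard exponential variable. They remain independent of all other scores.

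Which of the two items has the smaller score is therefore a fair coin, independent of $\min(x_a,x_b)$ and of the other scores. The latter quantities determine the depth of that item and the whole list before it. So, given a duel at depth $h$, the leader is $a$ with probability $1/2$. It is then skipped with probability $1-f(h)u_a$. Summing over depths and rounds proves (a).

**Part (b).** Let $\sigma(x)$ list, in order of score, the items of type $k$ outside $\{a,b,j\}$ whose scores are below $x$. Put
$$Q(x)=\mathbb E\big[\eta(\sigma(x))\,\mathbf 1\{|\sigma(x)|\le r\}\big].$$
By (6), $Q$ is nonincreasing. Deleting $a$ and $b$ from the sequence that precedes $j$, we also obtain
$$\mathbb P(j\text{ is examined at depth at most }r)\le\mathbb E\,Q(\phi(j)-\xi).\tag{7}$$

Let $\mu'=\min(\mu,\phi(j)-1)$. Let $F$ be the event that $x_a\le\mu'$ and $x_b\le\mu$, and also that $x_j>\phi(j)-1$ in case $j\notin\{a,b\}$. The hypotheses give $0\le\phi(a)-\mu'\le2$ and $0\le\phi(b)-\mu\le1$. Hence
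$$\mathbb P(F)\ge e^{-3}(1-e^{-1})\ge\tfrac1{32}.$$

On $F$, the score condition for a duel holds. Moreover, the type-$k$ items before the first of $a,b$ are exactly those of $\sigma(\min(x_a,x_b))$. The event $F$ is independent of the scores that define $\sigma(\cdot)$, and given $F$ the score $x_a$ is distributed as $\mu'-\xi$. Therefore
$$\sum_{h\le r}\pi^{ab}(h)\ge\mathbb E\big[\mathbf 1_F\,Q(\min(x_a,x_b))\big]\ge\mathbb P(F)\,\mathbb E\,Q(\mu'-\xi)\ge\tfrac1{32}\,\mathbb E\,Q(\phi(j)-\xi).$$
Together with (7), this proves (b). ∎

### Proof of Lemma 5.4

Work on $\mathcal E$, within type $k$.

**No correct arc is deleted.** If $u_a\ge u_b$, then Lemma 5.3(a) gives $\bar D_{ab}^{r'}\le\bar D_{ba}^{r'}$ for every $r'$ at all times. By (4), $\sqrt{D_{ab}^{r'}}-\sqrt{D_{ba}^{r'}}\le2\sqrt\ell$. So the arc $a\to b$ never meets the test for deletion.

**The gap along one arc.** Put $\psi_v=\sqrt{1-f(r)u_v}$ for each item $v$. Suppose that $b\to a$ is an arc of $G_t$ with $u_a>u_b$ and $u_a>u_j$. We claim that
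$$\psi_b-\psi_a\le34\sqrt{\frac{\ell}{1+n_j^r(t)}}.\tag{8}$$

The arcs $b\to a$, $a\to b$ and $a\to j$ were all present in every round up to $t$. By Lemma 5.2(a), the hypotheses of Lemma 5.3(b) held in each of those rounds. Thus
$$\Pi:=\sum_{\tau<t}\sum_{h\le r}\pi_\tau^{ab}(h)\ge\frac{\bar n_j^r(t)}{32}.$$

Write $\bar D_b=\bar D_{ba}^r(t)$ and $\bar D_a=\bar D_{ab}^r(t)$. Since $f(h)\ge f(r)$ for $h\le r$, Lemma 5.3(a) gives
$$\bar D_b\le\tfrac\Pi2\psi_b^2,\qquad\bar D_a\le\tfrac\Pi2\psi_a^2,\qquad\bar D_b-\bar D_a\ge\tfrac\Pi2(\psi_b^2-\psi_a^2).$$

The arc $b\to a$ has survived, and its reverse never meets the test. So (2) fails for the counters at time $t$, and (4) yields $\sqrt{\bar D_b}-\sqrt{\bar D_a}\le4\sqrt\ell$. It follows that
$$\tfrac\Pi2(\psi_b^2-\psi_a^2)\le4\sqrt\ell\,\Big(\sqrt{\bar D_b}+\sqrt{\bar D_a}\Big)\le4\sqrt\ell\,\sqrt{\Pi/2}\;(\psi_b+\psi_a).$$
Hence $(\psi_b-\psi_a)\sqrt{\Pi/2}\le4\sqrt\ell$, and so $(\psi_b-\psi_a)\sqrt{\bar n_j^r(t)}\le32\sqrt\ell$.

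By (4), $\sqrt{1+n_j^r(t)}\le\sqrt{\bar n_j^r(t)}+\sqrt\ell+1$. Since $0\le\psi_b-\psi_a\le1$, this proves (8).

**Summing along a path.** Only $r$ items of the type precede $j$. So one of its $r+1$ most relevant items, say $i$, has $x_i\ge x_j$. This item satisfies $\psi_i\le\sqrt{1-\lambda_{k,r}}$ and $\phi_t(i)\ge x_i\ge x_j\ge\phi_t(j)-\ell$. By Lemma 5.2(b), there is a path from $j$ to $i$ with at most $\ell+3$ arcs.

Follow the quantity $\min(\psi_v,\psi_j)$ as $v$ moves along this path. It starts at $\psi_j$ and ends at a value no larger than $\psi_i$. It can drop along an arc $b\to a$ only if $u_a>u_b$ and $u_a>u_j$, and then it drops by at most $\psi_b-\psi_a$. By (8),
$$\psi_j-\psi_i\le34(\ell+3)\sqrt{\frac\ell{1+n_j^r(t)}}=w_{t,j}.\qquad∎$$

### Proof of Lemma 5.5

All items in this proof have the type of $j$. Let $O_t$ be the indicator that $j$ is examined in round $t$. Define
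$$\Gamma=\{0,1,\dots,\ell\}\cup\{\text{powers of two that are at most }N\},\qquad J_t^d=\{i:\delta_t(j,i)>d+3\}.$$
Then $|\Gamma|\le2\ell$. The set $J_t^d$ is fixed by the history. It is nondecreasing in $t$, because arcs are only deleted.

Fix $t$ and $d\in\{0,\dots,\ell-1\}$, and condition on the history. Write $J=J_t^d$ and $\theta=\phi_t(j)-d$. Since levels are integers, Lemma 5.2 gives
$$\phi_t(i)\le\theta-1\quad(i\in J),\qquad\qquad\phi_t(i)\ge\theta-3\quad(i\notin J).\tag{9}$$

**Choosing a threshold.** Among the items outside $J\cup\{j\}$, let $M$ count those with score at most $\theta-3$, and let $M'$ count those with score at most $\theta-7$. By (9) and memorylessness, given $M$ the variable $M'$ is binomial with parameters $M$ and $e^{-4}$. A union bound over subsets gives
$$\mathbb P_t(M'>M/2\mid M)\le2^Me^{-2M}\le e^{-M}.$$

If $M\le\ell$, put $\rho=M$. Otherwise let $\rho$ be the largest power of two that is at most $M$. In both cases $\rho\in\Gamma$. Outside an event of probability at most $e^{-\ell}$, we have
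$$M'\le\rho\le M.\tag{10}$$
Neither $\rho$ nor this event depends on $\xi_j$.

**Moving $j$ forward.** Fix scores of the other items for which (10) holds. We use three facts.

- If $\xi_j\in[d,d+1)$, then $x_j>\theta-1$. By (9), $h_t(j)\ge|J|+M\ge|J|+\rho$.
- If $\xi_j\ge d+7$, then $x_j\le\theta-7$. So $h_t(j)\le|J|+M'\le|J|+\rho$.
- By (6), the probability that $j$ is examined is nondecreasing in $\xi_j$.

Also, $\mathbb P(\xi_j\in[d,d+1))\le e^{-d}=e^7\,\mathbb P(\xi_j\ge d+7)$, and $n_j^r(t)$ is nondecreasing in $r$. Conditionally on the other scores, therefore,
$$\mathbb E_t\left[\frac{O_t\mathbf 1\{\xi_j\in[d,d+1)\}}{1+n_j^{h_t(j)}(t)}\,\middle|\,(x_i)_{i\ne j}\right]\le e^7\,\mathbb E_t\left[\frac{O_t\mathbf 1\{h_t(j)\le|J|+\rho\}}{1+n_j^{|J|+\rho}(t)}\,\middle|\,(x_i)_{i\ne j}\right].$$
Bound the right side by the sum of the same expression over all elements of $\Gamma$, and then average over the other scores. This gives
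$$\mathbb E_t\frac{O_t\mathbf 1\{\xi_j\in[d,d+1)\}}{1+n_j^{h_t(j)}(t)}\le e^{-\ell}+e^7\sum_{\gamma\in\Gamma}\mathbb E_t\frac{O_t\mathbf 1\{h_t(j)\le|J_t^d|+\gamma\}}{1+n_j^{|J_t^d|+\gamma}(t)}.\tag{11}$$

**Summing over time.** For fixed $d$ and $\gamma$, the threshold $r_t=|J_t^d|+\gamma$ is nondecreasing in $t$. In the $v$-th round in which $j$ is examined at depth at most $r_t$, we therefore have $n_j^{r_t}(t)\ge v-1$. So on every sample path,
$$\sum_{t=1}^T\frac{O_t\mathbf 1\{h_t(j)\le r_t\}}{1+n_j^{r_t}(t)}\le1+\log T\le\ell .$$
Sum (11) over $t$ and $d$, and add $Te^{-\ell}$ for the rounds with $\xi_j\ge\ell$. The total expectation is at most $(\ell+1)Te^{-\ell}+2e^7\ell^3\le3e^7\ell^3$. ∎

### Proof of Theorem 5.6

For a slot $s$, put $y_s^*=1-\lambda_s$. Let $y_{s,1},y_{s,2},\dots$ be the skip probabilities at its successive examinations, and let $w_{s,1},w_{s,2},\dots$ be their widths. Write $Y_s=Y_s(T+1)$ and $W_s=W_s(T+1)$, and put $Y=\sum_sY_s$ and $W=\sum_sW_s$. On $\mathcal E$, Lemma 5.4 says that
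$$\sqrt{y_{s,i}}\le\sqrt{y_s^*}+w_{s,i}.\tag{12}$$

**Step 1: optimism.** On $\mathcal E$, inequalities (4) and (12) and the Euclidean triangle inequality give
$$\sqrt{Z_s(t)}-\sqrt\ell\le\sqrt{Y_s(t)}\le\sqrt{T_s(t)\,y_s^*}+\sqrt{W_s(t)}.$$
So $U_s(t)\ge\lambda_s$. Since $\lambda_{k,r}$ is nonincreasing in $r$, we also have $\tilde U_s(t)\ge\lambda_s$.

Let $\tilde{\mathbf U}^t$ be the vector of the $L$ largest indices, in the order offered. On $\mathcal E$, its $l$-th entry is at least $\lambda_{(l)}$. Lemma 3.1 and Theorem 3.2 then give $R^*\le V(\tilde{\mathbf U}^t)$.

**Step 2: reduction to the overestimate.** Let $z_{t,s}$ be the attractiveness of the item in slot $s$ in round $t$, and let $\mathbf z^t$ be the attractiveness vector of $\mathbf S^t$. By Step 1 and Lemma 3.1, on every sample path
$$R^*-R(\mathbf S^t)\le\kappa\sum_{l=1}^LP_l(\mathbf z^t)\big(\tilde U_l^t-z_l^t\big)_++H_g\mathbf 1_{\mathcal E^c}.$$
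Define
$$\Xi=\sum_{t=1}^T\ \sum_{s\text{ examined in round }t}\big(\tilde U_s(t)-z_{t,s}\big)_+\le NT.$$
Given the history and the list, $P_l(\mathbf z^t)$ is the probability that position $l$ is examined. Taking expectations and using Lemma 5.1,
$$\mathrm{Regret}_\pi(T)\le\kappa\,\mathbb E\Xi+1\le\kappa\,\mathbb E[\Xi\mathbf 1_{\mathcal E}]+\kappa+1.\tag{13}$$

**Step 3: the bias of the slots.** Put
$$\Delta_s^+=\sum_i(y_{s,i}-y_s^*)_+,\qquad\Delta_s^-=\sum_i(y_s^*-y_{s,i})_+ .$$
In any round, the examined slots of a type are its first few slots. By the rearrangement inequality, their total attractiveness is at most the sum of their values. Hence $\sum_s\Delta_s^-\le\sum_s\Delta_s^+$.

On $\mathcal E$, (12) gives $(y_{s,i}-y_s^*)_+\le2w_{s,i}\sqrt{y_{s,i}}$. By the Cauchy–Schwarz inequality,
$$\sum_s\Delta_s^-\le\sum_s\Delta_s^+\le2\sqrt{YW}.\tag{14}$$

**Step 4: bounding $\Xi$ on $\mathcal E$.** The first examination of $s$ contributes at most $y_{s,1}\le\sqrt{Y_s}$ to $\Xi$. Consider a later examination, in a round $t$ with $T_s(t)=n\ge1$. By (3), (4) and the inequality $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$,
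$$n\big(1-U_s(t)\big)\ge\Big(\sqrt{Y_s(t)}-2\sqrt\ell-\sqrt{W_s(t)}\Big)_+^2\ge Y_s(t)-2\sqrt{Y_s}\big(2\sqrt\ell+\sqrt{W_s}\big).$$
Since $ny_s^*-Y_s(t)\le\Delta_s^-$, we obtain
$$0\le U_s(t)-\lambda_s\le\frac{\Delta_s^-+4\sqrt{\ell Y_s}+2\sqrt{Y_sW_s}}n .$$

This examination contributes at most $(U_s(t)-\lambda_s)+(y_{s,n+1}-y_s^*)_+$ to $\Xi$. Sum over $n$, using $\sum_{n\le T}1/n\le\ell$. Then sum over the $N$ slots, using (14) and the Cauchy–Schwarz inequality:
$$\begin{aligned}
\Xi&\le\sum_s\Big[\sqrt{Y_s}+\Delta_s^++\ell\big(\Delta_s^-+4\sqrt{\ell Y_s}+2\sqrt{Y_sW_s}\big)\Big]\\
&\le(1+4\ell^{3/2})\sqrt{NY}+(2+4\ell)\sqrt{YW}\\
&\le6\ell\sqrt Y\big(\sqrt{\ell N}+\sqrt W\big).
\end{aligned}\tag{15}$$

**Step 5: expectations.** The quantity $\mathbb EY$ is the expected total number of skips. Each skip ends the session with probability at least $1-q$, so a user skips at least $i$ times with probability at most $q^{i-1}$. She skips at most $L$ times. Hence $\mathbb EY\le H_qT$.

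By Lemma 5.5, $\mathbb EW\le3e^7\beta^2\ell^3N=O(N\ell^6)$. Taking expectations in (15) and applying the Cauchy–Schwarz inequality once more,
$$\mathbb E[\Xi\mathbf 1_{\mathcal E}]\le6\ell\sqrt{\mathbb EY}\big(\sqrt{\ell N}+\sqrt{\mathbb EW}\big)=O\big(\ell^4\sqrt{H_qNT}\big).$$
Substituting into (13) and using $1\le\kappa\le2H_g/H_q$ gives
$$\mathrm{Regret}_\pi(T)=O\Big(\ell^4H_g\sqrt{NT/H_q}\Big).$$
All implied constants are absolute. ∎
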